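\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\wt}{\tilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{\mathrm{D}}{=}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\title{Generalised Poisson-Dirichlet Distributions:\\ Size-Biased Sampling without Palm Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Removing the $r$ largest jumps of an $\alpha$-stable subordinator on $[0,1]$, $0<\alpha<1$, and normalising the rest, gives the $\PD_\alpha^{(r)}$ distribution of Ipsen and Maller. Their main theorem describes its first $n$ size-biased terms and the associated stick-breaking fractions. We give a short elementary proof, valid for all $n$ and all real $r>0$. A single Gamma integral yields the density of the ranked ratios of jumps, and this density factorises when $n$ ratios are deleted, with $r$ becoming $r+n$. No Palm distribution, Laplace functional, Poisson sampling formula or induction is needed. The stick-breaking part is proved as a change of measure from independent Beta variables, which is the formula Ipsen and Maller derive. We show that the equality in distribution by which they summarise it is false if read literally.
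\end{abstract}

\section{Introduction}\label{intro}

Much of the usefulness of the Poisson-Dirichlet distributions comes from the simple form they take in size-biased order. The basic example here is the $\PD_\alpha$ distribution of \citet{kingman}, the law of the ranked jumps of a stable subordinator divided by their sum. Its size-biased version has a stick-breaking representation with independent Beta factors; see \citet{PPY} and \citet{PY}, which we abbreviate to PPY (1992) and PY (1997).

\citet{IM16}, hereafter IM (2016), discard the $r$ largest jumps before normalising, and call the resulting law $\PD_\alpha^{(r)}$. Their main result, Theorem 2.1, has two parts. The first is the joint density of $n$ size-biased terms and a suitably scaled total. The second relates the stick-breaking fractions to independent Beta variables. For the proof they compute the Laplace functional of a point process of ratios of jumps, recognise the negative binomial process of \citet{gregoire}, and apply Gregoire's description of its Palm distributions once for each pick.

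The shortest earlier proof that we know is in \citet[Thms.~3.1 and 5.1]{IM17}, hereafter IM (2017). It conditions on the $r$th largest jump to obtain a Poisson process, quotes Theorem 2.1 of PPY (1992), and averages the result over a Gamma variable. The quoted theorem is the Poisson version of the formula sought, and the Palm calculus is now contained in its proof.

We show that the result can be read directly from the ranked sequence. The first $m$ ratios have joint density
\[
r(r+1)\cdots(r+m-1)\; y_m^{\alpha(r+m)}\prod_{i=1}^m \alpha y_i^{-\alpha-1},
\qquad 1>y_1>\cdots>y_m>0 .
\]
Deleting $n$ coordinates other than the last, and raising $r$ to $r+n$, leaves the exponent $\alpha(r+m)$ unchanged. So the density splits into a factor for the deleted points and the density with parameter $r+n$ for the others. It splits in the same way whichever ranks are deleted, and summing over the ranks merely removes the order constraints on the deleted points.

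Section \ref{main} carries this out, and Section \ref{dis} compares the proofs. One correction to the original statement is necessary. Its second part is printed as an equality in distribution, in which a change-of-measure weight appears as a coordinate. We prove the joint law which that equality is meant to express, Eq.~(2.33) of IM (2016), and show in the Appendix that the literal reading fails.

\section{Ratios of Jumps of a Stable Subordinator}\label{main}

Let $S$ be a driftless subordinator with L\'evy measure $c\alpha x^{-\alpha-1}\rmd x$ on $(0,\infty)$, where $c>0$ and $0<\alpha<1$. Write $\Delta S_1^{(1)}>\Delta S_1^{(2)}>\cdots$ for its ranked jumps on $[0,1]$. The map $x\mapsto cx^{-\alpha}$ carries the L\'evy measure to Lebesgue measure, which gives the usual representation \citep{FK}
\begin{equation}\label{series}
\Delta S_1^{(i)}=(c/\Gamma_i)^{1/\alpha},\qquad i\in\N:=\{1,2,\ldots\},
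\end{equation}
where the $\Gamma_i$ are the partial sums of i.i.d.\ unit exponential variables. This is the only fact about $S$ that we use.

\subsection{The Trimmed Sequence and its Size-Biased Picks}

For $r\in\N$, \eqref{series} shows that the ratios $\Delta S_1^{(r+i)}/\Delta S_1^{(r)}$ are
\begin{equation}\label{defJ}
J_r(i):=(\Gamma_r/\Gamma_{r+i})^{1/\alpha},\qquad i\in\N .
\end{equation}
We take \eqref{defJ} as a definition for every real $r>0$, with $\Gamma_r$ a Gamma$(r,1)$ variable and the increments $\Gamma_{r+i}-\Gamma_{r+i-1}$ i.i.d.\ unit exponentials independent of $\Gamma_r$. Since $\Gamma_{r+i}/i\to1$ a.s.\ and $1/\alpha>1$, the total
\[
{}^{(r)}T:=\sum_{i\ge1}J_r(i)
\]
is a.s.\ finite. Thus $J_r=(J_r(i))_{i\in\N}$ lies in the set $\DD$ of strictly decreasing summable sequences in $(0,1)$. Call its law $\PP_r$. The $\PD_\alpha^{(r)}$ distribution is the law of $(J_r(i)/{}^{(r)}T)_{i\in\N}$.

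Given $J_r$, draw its terms one at a time without replacement, each time with probability proportional to size. Denote the picks by $\wt J_1,\wt J_2,\ldots$. The size-biased version of $\PD_\alpha^{(r)}$, the remaining sums and the residual fractions are, for $i\in\N$,
\[
\wt V_i^{(r)}:=\frac{\wt J_i}{{}^{(r)}T},\qquad
{}^{(r)}T_i:={}^{(r)}T-\sum_{j=1}^i\wt J_j,\qquad
{}^{(r)}U_i:=\frac{{}^{(r)}T_i}{{}^{(r)}T_{i-1}},
\]
with ${}^{(r)}T_0:={}^{(r)}T$. These definitions give the stick-breaking relation
\[
\wt V_n^{(r)}=\big(1-{}^{(r)}U_n\big)\prod_{i=1}^{n-1}{}^{(r)}U_i .
\]
Finally, put $r^{(n)}:=r(r+1)\cdots(r+n-1)$ and $\wt\Lambda(\rmd x):=\alpha x^{-\alpha-1}\one_{\{0<x<1\}}\rmd x$.

\subsection{Deletion of Ranks and the Distribution of $\PD_\alpha^{(r)}$}

For $x\in(0,1)^n$ and $z\in\DD$, write
\[
t_n:=\sum_{j\ge1}z_j,\qquad t_{i-1}:=t_i+x_i,\quad 1\le i\le n .
\]
If $x$ lists the first $n$ picks and $z$ lists the terms not picked, then $t_i$ is the value of ${}^{(r)}T_i$.

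\begin{proposition}\label{picks}
Let $r>0$ and $n\in\N$, and let $Z\in\DD$ consist of the terms of $J_r$ left after $n$ picks. Then, on $(0,1)^n\times\DD$,
\begin{equation}\label{key}
\PP\big(\wt J_1\in\rmd x_1,\ldots,\wt J_n\in\rmd x_n,\,Z\in\rmd z\big)
=r^{(n)}\prod_{i=1}^n\frac{x_i\,\wt\Lambda(\rmd x_i)}{t_{i-1}}\times\PP_{r+n}(\rmd z).
\end{equation}
\end{proposition}

\medskip\noindent\textbf{Proof of Proposition \ref{picks}:}\
For $m\in\N$, the vector $(\Gamma_r,\Gamma_{r+1},\ldots,\Gamma_{r+m})$ has density $s^{r-1}e^{-s_m}/\Gamma(r)$ on $0<s<s_1<\cdots<s_m$. Substitute $s_i=sy_i^{-\alpha}$, so that $|\rmd s_i|=s\,\wt\Lambda(\rmd y_i)$, and integrate out $s$. This shows that $(J_r(1),\ldots,J_r(m))$ has law
\begin{equation}\label{ranked}
\int_0^\infty\frac{s^{r+m-1}e^{-sy_m^{-\alpha}}}{\Gamma(r)}\,\rmd s\;\prod_{i=1}^m\wt\Lambda(\rmd y_i)
=r^{(m)}y_m^{\alpha(r+m)}\prod_{i=1}^m\wt\Lambda(\rmd y_i)
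\end{equation}
on $1>y_1>\cdots>y_m>0$.

Fix distinct ranks $k=(k_1,\ldots,k_n)$. Split $J_r$ into $X^k:=(J_r(k_1),\ldots,J_r(k_n))$ and the sequence $Z^k\in\DD$ of its other terms. The possible values of $(X^k,Z^k)$ form the set $A_k$ of pairs $(x,z)\in(0,1)^n\times\DD$ whose entries are all distinct, with $x_i$ the $k_i$th largest entry for each $i$. Take $m\ge\max_ik_i$. Membership of $A_k$ is then determined by $(x,z_1,\ldots,z_m)$, and on $A_k$ these are the $n+m$ largest entries, with $z_m$ the least of them. By \eqref{ranked} and the identity $r^{(n+m)}=r^{(n)}(r+n)^{(m)}$, the law of $(X^k,Z_1^k,\ldots,Z_m^k)$ is
\[
\one_{A_k}\,r^{(n)}\prod_{i=1}^n\wt\Lambda(\rmd x_i)\times
\Big[(r+n)^{(m)}z_m^{\alpha(r+n+m)}\prod_{j=1}^m\wt\Lambda(\rmd z_j)\Big],
\qquad z_1>\cdots>z_m .
\]
The bracket is \eqref{ranked} with $r+n$ in place of $r$. As $m$ is arbitrarily large, and finite dimensional distributions determine a law,
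\begin{equation}\label{split}
\PP\big(X^k\in\rmd x,\,Z^k\in\rmd z\big)
=\one_{A_k}(x,z)\,r^{(n)}\prod_{i=1}^n\wt\Lambda(\rmd x_i)\times\PP_{r+n}(\rmd z).
\end{equation}

Given $(X^k,Z^k)=(x,z)$, the first $n$ picks have ranks $k_1,\ldots,k_n$ with probability $\prod_{i=1}^n x_i/t_{i-1}$. Multiply \eqref{split} by this expression, which does not involve $k$, and sum over $k$. Because $z_j\to0$, every pair $(x,z)$ without ties belongs to exactly one $A_k$. Because $\wt\Lambda$ has no atoms, the pairs with ties form a null set. So $\sum_k\one_{A_k}=1$ a.e., and \eqref{key} follows. \halmos

\medskip
Proposition \ref{picks} also shows that ${}^{(r)}T$ has a density, for every $r>0$. Indeed, take $n=1$ and a Lebesgue null set $N$. For each $z$, the set of $x_1$ with $x_1+\sum_jz_j\in N$ is null, so \eqref{key} gives $\PP({}^{(r)}T\in N)=0$. Denote the density of ${}^{(r)}T$ by $g_r$.

The theorem of IM (2016) now amounts to writing \eqref{key} in two other systems of coordinates.

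\begin{theorem}\label{stick}
Let $0<\alpha<1$, $r>0$ and $n\in\N$.

{\rm (i)}\ The vector $\big(\wt V_1^{(r)},\ldots,\wt V_n^{(r)},{}^{(r)}T\big)$ has density
\begin{equation}\label{pr}
p_r(v_1,\ldots,v_n,t)=r^{(n)}\alpha^n\,t^{-n\alpha}g_{r+n}(t\bar v_n)
\prod_{i=1}^n\frac{v_i^{-\alpha}}{\bar v_{i-1}}\one_{\{v_i<1/t\}}
\end{equation}
on the set where $t>0$, all $v_i>0$ and $\sum_{i=1}^nv_i<1$. Here $\bar v_0=1$ and $\bar v_i=1-v_1-\cdots-v_i$.

{\rm (ii)}\ For $u\in(0,1)^n$ put $d(u):=\min_{1\le i\le n}\,u_i\cdots u_n/(1-u_i)$. The vector $\big({}^{(r)}T_n,{}^{(r)}U_1,\ldots,{}^{(r)}U_n\big)$ has density
\begin{equation}\label{h}
h(t,u)=r^{(n)}\alpha^n\,t^{-n\alpha}g_{r+n}(t)\,\one_{\{t<d(u)\}}
\prod_{i=1}^nu_i^{i\alpha-1}(1-u_i)^{-\alpha}
\end{equation}
on $(0,\infty)\times(0,1)^n$. Equivalently, let $U=(U_1,\ldots,U_n)$ have independent {\rm Beta}$(i\alpha,1-\alpha)$ coordinates and be independent of ${}^{(r+n)}T$, and set
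\[
Y_b:=\big({}^{(r+n)}T\big)^{-n\alpha}\one_{\{{}^{(r+n)}T<b\}},\quad b>0,
\qquad
K_n:=\frac{n!}{\Gamma(1-\alpha)^n\,\Gamma(1+n\alpha)} .
\]
Then, for every measurable $F\ge0$,
\begin{equation}\label{weight}
\EE\,F\big({}^{(r)}T_n,{}^{(r)}U_1,\ldots,{}^{(r)}U_n\big)
=\frac{r^{(n)}}{K_n}\,\EE\Big(Y_{d(U)}\,F\big({}^{(r+n)}T,U_1,\ldots,U_n\big)\Big).
\end{equation}
\end{theorem}

\medskip\noindent\textbf{Proof of Theorem \ref{stick}:}\
Under $\PP_{r+n}$ the sum $t_n$ has density $g_{r+n}$. So, by \eqref{key}, the vector $(\wt J_1,\ldots,\wt J_n,{}^{(r)}T_n)$ has density
\begin{equation}\label{master}
r^{(n)}\alpha^n\,g_{r+n}(t_n)\prod_{i=1}^n\frac{x_i^{-\alpha}\one_{\{0<x_i<1\}}}{t_{i-1}} .
\end{equation}
The coordinates $(x,t_n)$, $(x,t_0)$ and $(t_0,\ldots,t_n)$ are related by linear maps of determinant $\pm1$, so \eqref{master} is the density in each of them.

(i)\ Use $(x,t_0)$. With $t=t_0$ fixed, substitute $x_i=tv_i$. Then $t_i=t\bar v_i$ and $\rmd x_i/t_{i-1}=\rmd v_i/\bar v_{i-1}$, and \eqref{master} becomes \eqref{pr}.

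(ii)\ Use $(t_0,\ldots,t_n)$, and substitute $t_{i-1}=t_i/u_i$ for $i=1,\ldots,n$ in turn. Then $|\rmd t_{i-1}|/t_{i-1}=\rmd u_i/u_i$ and $x_i=t_n(1-u_i)/(u_i\cdots u_n)$. Hence all the $x_i$ are less than $1$ exactly when $t_n<d(u)$, and
\[
\prod_{i=1}^nx_i^{-\alpha}=t_n^{-n\alpha}\prod_{i=1}^nu_i^{i\alpha}(1-u_i)^{-\alpha}.
\]
Thus \eqref{master} becomes \eqref{h}. To obtain \eqref{weight}, normalise the Beta densities in \eqref{h}. The constants telescope:
\[
\prod_{i=1}^n\frac{\alpha\,\Gamma(i\alpha)\Gamma(1-\alpha)}{\Gamma(1+(i-1)\alpha)}
=\prod_{i=1}^n\frac{\Gamma(1-\alpha)\,\Gamma(1+i\alpha)}{i\,\Gamma(1+(i-1)\alpha)}
=\frac1{K_n}.
\]
This finishes the proof. \halmos

\begin{remark}
(i)\ Formulae \eqref{pr} and \eqref{h} are Eqs.~(2.37) and (2.33) of IM (2016), stated there for $r\in\N$. Formula \eqref{weight} is the corrected form of their Eq.~(2.38), with the same $U_i$, $d$ and $Y$.

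(ii)\ Given $\Gamma_r=s$, the points $\Gamma_{r+i}/\Gamma_r$ form a Poisson process of rate $s$ on $(1,\infty)$, so the $J_r(i)$ form one with intensity $s\wt\Lambda$. For non-integer $r$, therefore, \eqref{defJ} agrees with the negative binomial construction of IM (2017). The proof makes no use of this.
\end{remark}

\section{Discussion}\label{dis}

Both earlier proofs first identify the ratios as a point process of known type, and then import a theorem about removing points from such a process. In IM (2016) this is Gregoire's Palm formula, which is then iterated. In IM (2017) it is the sampling formula of PPY (1992). One could also import the multivariate Mecke formula for the conditional Poisson process. Here the identification, the imported theorem and the iteration are all replaced by applying $r^{(n+m)}=r^{(n)}(r+n)^{(m)}$ to the explicit density \eqref{ranked}. All $n$ picks are handled at once, and the existence of $g_r$ comes out of the same calculation.

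Several ingredients are borrowed. Formula \eqref{ranked} is a form of the known fact that successive ratios of ranked stable jumps are independent Beta variables (PY 1997, Prop.~8). Ratios of Gamma variables as in \eqref{defJ} are used to represent negative binomial processes by \citet{IMR} and \citet{CZ}. Fixing the indices of the picks and then summing over them is how \citet[Prop.~1]{PT} prove the Barouch--Kaufman formula for a finite i.i.d.\ sample, and theirs is the closest argument to ours that we know. They rely on exchangeability, and reach subordinators through a limit. For our infinite ranked sequence, \eqref{split} takes the place of exchangeability and no approximation is needed. The two final substitutions are those of IM (2016), following PPY (1992), arranged here so that general $n$ is no harder than $n=1$. For the untrimmed family $\PD(\alpha,\theta)$, \citet{basrak} gives a different short proof of stick-breaking, based on exponential marks and Beta-Gamma identities.

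The deletion argument does not depend on stability. Let $\rho$ be a L\'evy density on $(0,\infty)$ with $\int\rho(x)\rmd x=\infty$ and $\int(1\wedge x)\rho(x)\rmd x<\infty$, and put $\overline\Pi(y)=\int_y^\infty\rho(x)\rmd x$. The $m$ largest points of a Poisson process with intensity $\rho$, or with random intensity $\Gamma_r\rho$, have respective densities
\[
e^{-\overline\Pi(y_m)}\prod_{i=1}^m\rho(y_i)
\qquad\text{and}\qquad
r^{(m)}\big(1+\overline\Pi(y_m)\big)^{-(r+m)}\prod_{i=1}^m\rho(y_i)
\]
on $y_1>\cdots>y_m>0$. Both factorise as \eqref{ranked} does, the first with constant $1$ and no change of parameter. The last two paragraphs of the proof of Proposition \ref{picks} therefore apply, with $\rho(x)\rmd x$ on $(0,\infty)$ in place of $\wt\Lambda$. They give the joint densities of the remaining sums in PPY (1992, Thm.~2.1) and IM (2017, Thm.~3.1). So the trimmed case can be proved directly with the same effort as the Poisson theorem from which it was previously deduced.

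\section{Appendix: The Weight in (\ref{weight}) Cannot be Dropped}

In our notation, Eq.~(2.38) of IM (2016), repeated as Eq.~(5.3) of IM (2017), reads
\begin{equation}\label{literal}
\big({}^{(r)}T_n,{}^{(r)}U_1,\ldots,{}^{(r)}U_n\big)\eqd\big(Y_{d(U)},U_1,\ldots,U_n\big).
\end{equation}
In both papers it is justified by exhibiting the density \eqref{h}. In that density $Y_{d(U)}$ acts as a weight, as \eqref{weight} makes explicit.

Read literally, \eqref{literal} would imply that ${}^{(r)}U_1$ is Beta$(\alpha,1-\alpha)$. This is false for every $r>0$ and $0<\alpha<1$. By \eqref{weight} with $n=1$, the density of ${}^{(r)}U_1$ is the Beta$(\alpha,1-\alpha)$ density multiplied by
\[
w(u)=\frac{r}{K_1}\int_0^{u/(1-u)}t^{-\alpha}g_{r+1}(t)\,\rmd t,\qquad 0<u<1 .
\]
The function $w$ is nondecreasing and a.e.\ finite, hence finite throughout $(0,1)$. Dominated convergence gives $w(u)\to0$ as $u\downarrow0$, so $w$ is not a.e.\ equal to $1$. Thus \eqref{literal} fails, and would fail with any other first coordinate on its right-hand side. The valid statement is \eqref{weight}.

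\end{document}
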